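\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Teaching a manifold with fewer points than holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher chooses $n$ points in $\R^d$ so that a union of equal balls around them has the homotopy type of a given closed manifold. How small can $n$ be? A dense sample needs a number of points proportional to the Betti numbers. We show that in dimension four a teacher needs only about the square root of this number. Every smooth simply connected closed four-manifold with second Betti number $\beta_2\ge1$ can be taught with $O_d(\beta_2^{1/2+C/d})$ points, and none can be taught with fewer than $c_d\,\beta_2^{1/2}$. The lower bound is a case of a general inequality. A closed manifold taught by $n$ points has $\beta_p=O_d(n^p)$ for every $p$, although unions of $n$ equal balls can have $\beta_p$ of order $n^{p+1}$. Its fundamental group also has rank $O_d(n)$, so no such saving is possible for connected sums of manifolds that are not simply connected.
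\end{abstract}

\section{Introduction}

A learner who reconstructs a manifold from a dense sample pays for its topology hole by hole. A teacher, who picks the data, might do better. Wang, Givchi and Shafto \cite{WGS} made this question precise by defining the minimal teaching number of a homotopy type, which we write $t_d(\M)$ for data in $\R^d$. They taught the surface of genus $g$ with $49g+2$ points, one handle at a time, and concluded that choosing the points helps less than one might hope.

We ask whether this is a general law. It is one for the fundamental group, whose rank is always $O_d(t_d(\M))$. For homology it fails from dimension four on. We prove that every smooth simply connected closed four-manifold with $\beta_2\geq 1$ satisfies
\[
c_d\,\beta_2(\M)^{1/2}\;\le\; t_d(\M)\;\le\; C_d\,\beta_2(\M)^{1/2+C/d}\qquad(d\ge15),
\]
where $C$ is an absolute constant. Existing methods give a lower bound of order $\beta_2^{1/3}$, by counting triangles, and at best a linear upper bound, by dense sampling. Our lower bound holds for all closed manifolds and in all degrees, in the form $\beta_p(\M)=O_d(t_d(\M)^p)$.

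Sec.~\ref{sec:prelim} fixes the model. Sec.~\ref{sec:main} proves the lower bounds and then builds the teaching sets. Sec.~\ref{sec:concl} says what remains open. Two geometric verifications are carried out in the appendices.

\section{Preliminaries}\label{sec:prelim}

Manifolds are closed and connected. Given a finite set $\D\subset\R^d$, the learner chooses $\e>0$ and forms the union $U_\e(\D)$ of the balls of radius $\e$ centered in $\D$. Following \cite{WGS}, a set $\D\subset\M\subset\R^d$ is a \textbf{teaching set} if $U_\e(\D)\simeq\M$ for some $\e$. The \textbf{minimal teaching number} $t_d(\M)$ is the least size of a teaching set for a submanifold of $\R^d$ homotopy equivalent to $\M$.

We scale so that $\e=1$ and write $U=U_1(\D)$. After a slight change of radius, open and closed balls give the same homotopy types. We use open balls for lower bounds and closed balls for the construction. Implied constants depend only on $d$.

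For a finite set $\sigma$, let $c_\sigma$ be the center of its smallest enclosing ball. Its \textbf{slack} $\phi(\sigma)$ is $1$ minus the squared radius of that ball. The \textbf{\v Cech complex} $K$ consists of the $\sigma\subset\D$ with $\phi(\sigma)>0$. For a convex combination $y=\sum\mu_vv$ and any $x$,
\begin{equation}\label{eq:var}
\textstyle\sum\mu_v|x-v|^2=|x-y|^2+\sum\mu_v|y-v|^2 .
\end{equation}
The center $c_\sigma$ is a convex combination of points of $\sigma$ on the enclosing sphere. So \eqref{eq:var} gives, for $\theta\subset\sigma\in K$ and $y\in\conv\sigma$,
\begin{equation}\label{eq:slack}
|c_\sigma-c_\theta|^2\le\phi(\theta)-\phi(\sigma),\qquad
B\Big(y,\sqrt{\phi(\sigma)+|y-c_\sigma|^2}\Big)\subset U .
\end{equation}

We use three standard facts.
\begin{itemize}
\item A map $K\to U$ that carries each simplex into its convex hull is a homotopy equivalence. This is the nerve theorem \cite{BKRR}.
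\item A finite union of compact semialgebraic sets $U_z$ is homotopy equivalent to $\bigcup_\sigma U_\sigma\times\Delta^\sigma$, where $U_\sigma=\bigcap_{z\in\sigma}U_z$ and $\Delta^\sigma$ is the simplex on $\sigma$ \cite[\S4.G]{Hatcher}.
\item A surjection of compact polyhedra whose fibers are homeomorphic to convex sets is a homotopy equivalence \cite{Smale}.
\end{itemize}

\section{Chosen data and the size of teaching sets}\label{sec:main}

\subsection{Lower bounds from Poincar\'e duality}\label{sec:lower}

The teaching number is at least the covering type of Karoubi and Weibel \cite{KW}, which ignores geometry. See \cite{BM,GMP} for estimates of it. Counting simplices gives $\beta_p(U)=O(n^{p+1})$ for $n$ balls, and Edelsbrunner and Pach \cite{EP} showed that equal balls attain this order when $d\ge2p+1$. Edelsbrunner, Kahle and Kanazawa \cite{EKK} showed that the rank of $H_p(U_\e)\to H_p(U_{\lambda\e})$ is only $O(n)$ for fixed $\lambda>1$, which also follows from sparse filtrations \cite{Sheehy}. This does not constrain a teacher, whose lesson need only work at one radius. We use instead the fact that a manifold has just one top-dimensional class.

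\begin{example}
Call an edge of $K$ thin if its two balls barely overlap. A triangle of $K$ has at most two thin edges, so thin edges line up in disjoint bands, like the tracks of Dunwoody \cite{Dunwoody}. If $K$ is homotopy equivalent to a surface, the bands cut pieces out of its fundamental cycle. The boundaries of these pieces avoid thin edges, so they span only $O(n)$ homology classes. With many more bands than that, the pieces could be reassembled into a second fundamental class.
\end{example}

The same reasoning works in every degree.

\begin{theorem}\label{thm:lower}
Suppose that a closed connected manifold $\M$ is homotopy equivalent to a union of $n$ equal balls in $\R^d$. Then $\beta_p(\M;\F)\le C_d\,n^p$ for every $p\ge1$ and every field $\F$ over which $\M$ is orientable. Moreover, $\pi_1(\M)$ is generated by $C_d\,n$ elements.
\end{theorem}

Let $m=\dim\M$. We may assume $p\le m\le d$. Fix a small $\kappa=\kappa(d)>0$. Call $\theta\in K$ \textbf{thin} if it has at least $p+1$ vertices and $\phi(\theta)<\kappa\,\phi(\theta')$ for every nonempty proper face $\theta'$. Let $T\subset K$ consist of the simplices that have at most $d+2$ vertices and no thin face. We need one lemma about thin simplices and one about $T$.

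\begin{lemma}\label{lem:thin}
Let $\sigma\in K$ have at most $d+2$ vertices. The $p$-cocycles on the simplex $\sigma$ that are supported on thin faces form a space of dimension at most one. If $\alpha$ is a nonzero such cocycle, then every thin face of $\sigma$ contains a $p$-face on which $\alpha\ne0$.
\end{lemma}

\begin{proof}
Let $\theta\subset\sigma$ be thin. Deleting any vertex increases its slack, so all its vertices lie on its enclosing sphere. By \eqref{eq:var}, the squared distance from $c_\theta$ to the hull of a proper face $\theta'$ is at least $\phi(\theta')-\phi(\theta)$. Hence $\theta$ is affinely independent, and $\conv\theta$ contains a $p$-dimensional disc of radius $\sqrt{(\kappa^{-1}-1)\phi(\theta)}$ about $c_\theta$. By \eqref{eq:slack}, $|c_\sigma-c_\theta|\le\sqrt{\phi(\theta)}$.

There are at most $2^{d+2}$ such discs. With positive probability, a random orthogonal projection $\Pi:\R^d\to\R^p$ shrinks no direction in any of them by more than a factor depending on $d$. For small $\kappa$, the point $\Pi c_\sigma$ is then interior to the image of every thin face. This persists when we perturb the images of the vertices into general position.

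Call a $p$-face central if its image contains $\Pi c_\sigma$. Thin $p$-faces are central, and every thin face contains a central face by Carath\'eodory's theorem. As in Gale duality \cite{Ziegler}, the central faces are the vertices of the polytope
\[
\textstyle\{\mu\in\Delta^\sigma:\sum\mu_v\Pi v=\Pi c_\sigma\}.
\]
An edge of this polytope corresponds to a $(p+1)$-face of $\sigma$ with exactly two central faces. A cocycle supported on central faces takes the same value on these two, up to a fixed sign. The graph of a polytope is connected. So such a cocycle is determined by one value, and it is either zero or nonzero on every central face.
\end{proof}

\begin{lemma}\label{lem:thick}
Up to homotopy, the inclusion $T\to K$ factors through a compact polyhedron $W$ whose total Betti number is $O(n^p)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of centers $c_\theta$ of simplices with at most $p$ vertices, so $|A|\le n^p$. Let $\sigma\in T$. Passing repeatedly to a face that witnesses non-thinness, we find $\theta\subset\sigma$ with at most $p$ vertices and $\phi(\sigma)\ge\kappa^{d+1}\phi(\theta)$. Put $a_\sigma=c_\theta$. By \eqref{eq:slack}, there is $\lambda=\lambda(d)>0$ such that $U$ contains the closed ball of radius $\lambda|y-a_\sigma|$ about each $y\in\conv\sigma$.

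Map the barycentric subdivision of $T$ to $U$ by $\sigma\mapsto a_\sigma$, linearly on simplices. This map carries each $\sigma$ into its hull, so it represents the inclusion. Its image is a union of sets $\conv E$, where $E$ runs over a family of subsets of $A$ closed under taking subsets. About each $y\in\conv E$, the set $U$ contains the closed ball of radius $\lambda\dist(y,E)$. Lemma~\ref{lem:cover} in Appendix~\ref{app:cover} encloses any such union in a set $W\subset U$ of total Betti number $O(|A|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal V$ be the space of $p$-cocycles of $K$ supported on thin simplices. Consider the $p$-simplices on which some member of $\mathcal V$ is nonzero. Call two of them adjacent if they lie in a common simplex with at most $d+2$ vertices. The restriction of a member of $\mathcal V$ to a connected component is again a cocycle. By Lemma~\ref{lem:thin}, $\mathcal V$ has a basis $\{\alpha_i\}$ in which the support of $\alpha_i$ is exactly the $i$th component. These classes span the kernel of $H^p(K)\to H^p(T)$, whose codimension is at most $\beta_p(W)$.

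Let $z$ be a fundamental cycle in $K$. Let $z_i$ be its part on the $m$-simplices that have a face in the $i$th component. Then, as chains,
\[
\alpha_i\frown z_i=\alpha_i\frown z,\qquad \alpha_i\frown z_j=0\quad(j\neq i).
\]
An $(m-1)$-simplex with a face in the $i$th component has the same coefficient in $\partial z_i$ as in $\partial z=0$. Every other simplex of $\partial z_i$ has no thin face, by Lemma~\ref{lem:thin}. Thus $\partial z_i$ is a cycle in $T$.

Replace $W$ by a triangulated mapping cylinder of $T\to W$, and form $K'=K\cup_TW$. Lemma~\ref{lem:thick} gives a retraction $r:K'\to K$. Put $H=r_*H_{m-p}(W)$, and let $J$ be the set of $i$ with $[\alpha_i\frown z]\notin H$. We claim that $|J|\le\beta_{m-1}(W)+1$.

Suppose that $\sum_{j\in J}k_j\partial z_j=\partial w$ for a chain $w$ in $W$. Then $z'=\sum k_jz_j-w$ is a cycle, so $r_*[z']=k[z]$ for some $k\in\F$. For $i\in J$, represent $r^*[\alpha_i]$ by a cocycle $\alpha_i'$ that extends $\alpha_i$. We have
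\[
\alpha_i'\frown z'=k_i\,\alpha_i\frown z-\alpha_i'\frown w .
\]
The last term lies in $W$, and it is a cycle because the other two are. Applying $r_*$ gives $(k-k_i)[\alpha_i\frown z]\in H$, so $k_i=k$. The classes $[\partial z_j]\in H_{m-1}(W)$, $j\in J$, therefore satisfy at most one independent relation. This proves the claim.

By Poincar\'e duality, the cap product with $[z]$ is injective. Hence
\[
\beta_p(\M)\le\beta_p(W)+\beta_{m-p}(W)+\beta_{m-1}(W)+1=O(n^p).
\]

For the fundamental group take $p=1$. As in \cite{EKK}, cut $\R^d$ into cubes of diameter $\kappa/10$ and choose one data point in each occupied cube. Let $\bar v$ be the point chosen in the cube of $v$. If $vw$ is an edge that is not thin, then $\{v,w,\bar v,\bar w\}\in K$. So all such edges are homotopic to paths in the $O(n)$ edges of the forms $v\bar v$ and $\bar v\bar w$.

Thin edges are longer than $\sqrt3$, so a triangle has at most two of them. Group them into classes, joining two when they share a triangle. Given the other edges, one edge of a class generates the whole class. None is needed if some triangle contains exactly one edge of the class. The indicator functions of the remaining classes are independent cocycles mod $2$, so there are at most $n+\beta_1(\M;\F_2)=O(n)$ of them. Thus $O(n)$ edges generate the edge-path groupoid of $K$.
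\end{proof}

\begin{remark}
In dimensions at most three, duality bounds all Betti numbers in terms of $\beta_1(\M;\F_2)$. So four is the first dimension in which a teaching set could be much smaller than the total Betti number.
\end{remark}

\subsection{Teaching four-manifolds from shared points}\label{sec:upper}

Niyogi, Smale and Weinberger \cite{NSW} proved that $U_\e(\D)$ deformation retracts to $\M$ when $\D$ is $\e/2$-dense in $\M$ and $\e$ is less than $\sqrt{3/5}$ times the reach. For such data, every homology class of $\M$ persists from $\e/2$ to $\e$. By \cite{EKK}, $|\D|$ is then at least proportional to the Betti numbers. To do better, each point must take part in many holes.

\begin{example}\label{eg:product}
For $1\le i,j\le q$ and very small $h$, take the points $(2hi,0,\sqrt{1-2h^2i^2})$ and $(0,2hj,-\sqrt{1-2h^2j^2})$. Up to negligible terms, the mean of their squared distances to $(hy_1,hy_2,\xi)$ is
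\[
1+\xi^2+h^2\big((y_1-i)^2+(y_2-j)^2\big).
\]
So $2q$ balls of radius slightly above $1$ meet in $q^2$ separate places. One side stores $i$ and the other stores $j$. This is the mechanism of \cite{EP}, which goes back to Lenz. The union is homotopy equivalent to a graph, so it has no cup products.
\end{example}

We create cup products by carrying a similar configuration over a disc while its directions make one full turn. We then join the top cells along a tree.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $d\ge15$ and every smooth simply connected closed four-manifold $\M$ with $\beta_2=\beta_2(\M)\ge1$,
\[
c_d\,\beta_2^{1/2}\le t_d(\M)\le C_d\,\beta_2^{1/2+C/d}.
\]
\end{theorem}

The lower bound is Theorem~\ref{thm:lower}. The rest of this section proves the upper bound.

\paragraph{Summands.}
The homotopy type of $\M$ is determined by its intersection form. A definite form is diagonal by Donaldson's theorem \cite{Donaldson}, and indefinite unimodular forms are classified by rank, signature and parity \cite{MH}. Hence $\M$ is homotopy equivalent to a connected sum of $g\le\beta_2$ manifolds from the list $\pm\CP^2$, $S^2\times S^2$, $\pm E_8$. Here $E_8$ is Freedman's manifold \cite{Freedman}. Add $S^4$ to the list.

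Each listed manifold is homotopy equivalent to $\bigvee S^2\cup_\omega e^4$. The group $\pi_3(\bigvee S^2)$ is generated by compositions with the Hopf map $\eta$ \cite{Whitehead}. So we can write
\begin{equation}\label{eq:omega}
\omega=\sum_{a=1}^{k}\varepsilon_a\,\big((\Sigma u_a)\circ\eta\big),\qquad \varepsilon_a=\pm1,\quad u_a\in\pi_1\Big(\bigvee S^1\Big).
\end{equation}
Allowing trivial $u_a$, we use the same $k$ for the whole list.

\paragraph{Indices.}
Let $s=\lfloor(d-13)/2\rfloor$, and let $q$ be the least integer with $q^{2s}\ge g$ that exceeds a large constant depending on $d$. Put
\[
R^2=2sq^2,\qquad L=\{l\in\Z^{2s}:|l|\le R\},\qquad L_0=\{1,\dots,q\}^{2s}\subset L .
\]
Assign the summands $\M_l$ to the points $l\in L_0$ in lexicographic order. Keep equal summands consecutive, and pad with copies of $S^4$.

Let $f_1,\dots,f_{2s}$ be the standard basis of $\Z^{2s}$. Let $E_i$ be the box of those $l\in L_0$ with $l_1=\dots=l_{i-1}=1$ and $l_i<q$. Draw an edge of color $i$ from $l$ to $l+f_i$ for each $l\in E_i$. These edges form a spanning tree of $L_0$.

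Cut each axis at boundedly many places to partition $\Z^{2s}\cap[-R,R]^{2s}$ into $O(1)$ boxes $J$, each inside $L_0$ or disjoint from it. We choose the cuts so that all points of a box in $L_0$ have the same summand and the same colors of incoming and outgoing edges.

\paragraph{A labeled polyhedron.}
We build a three-dimensional polyhedron $P$ with finitely many \textbf{labels} $z$. Each label has a closed \textbf{patch} $P_z\subset P$, a Lipschitz unit \textbf{direction} $\nu_z:P_z\to\R^5$, and an \textbf{index set} $S_z$. The basis of $\R^5$ is $e_1,\dots,e_5$. The polyhedron has four kinds of parts.

\emph{Discs.} Let $\ell_0,\dots,\ell_4$ be the vectors
\[
(1,0),\quad(2,1),\quad(1,3),\quad(-1,4),\quad(-3,2).
\]
Let $\psi_i$ be twice the argument of $\ell_i$, and extend by $\psi_{i+5}=\psi_i+2\pi$. These angles are about $0^\circ,53^\circ,143^\circ,208^\circ,293^\circ$, so $\psi_{i+2}-\psi_i<\pi$ for all $i$.

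Take a polygonal disc with polar coordinates $r\in[0,1]$ and $\vartheta\in\R/5\Z$. Choose isometric embeddings $\Phi_b:\R^2\to\R^4$ that are Lipschitz and piecewise analytic in the point $b$. For $r\ge2/3$, we require $\Phi_b$ to be the rotation by $-2\pi\vartheta/5$ of the plane of $e_1,e_2$. This is possible because the space of $2$-frames in $\R^4$ is simply connected.

Let $\chi(r)$ rise linearly from $0$ at $r\le1/3$ to $1$ at $r\ge2/3$. The disc has fifteen labels $(i,j)$, where $i\in\Z/5$, and $j\in\{0,1,2\}$ is called the group. The patch of $(i,j)$ is the closed sector $i\le\vartheta+5j/3\le i+1$, and its index set is $L$. Its direction is the image under $\Phi_b$ of the unit vector at angle
\begin{equation}\label{eq:angle}
(1-\chi(r))\,\psi_i+\chi(r)\,\big(2\pi\vartheta/5+2\pi j/3\big).
\end{equation}
For $r\ge2/3$ the directions are $e_1$ and $w_\pm=(-e_1\pm\sqrt3e_2)/2$.

\emph{Wedges.} Attach $S^1\times\{(t,w):|w|\le t\le1\}$ to the boundary of the disc along $t=0$. It has four labels with index set $L$. Two have directions $\pm e_1$ and the whole wedge as patch. The other two have directions $w_\pm$ and the sides $w=\pm t$ as patches. The end $t=1$ is the \textbf{collar} $S^1\times[-1,1]$. We use $k$ disjoint copies of the disc with its wedge.

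A collar modulo its boundary is $S^1_+\wedge S^1\simeq S^1\vee S^2$. We take the sphere $S^2$ to represent the class that is killed in $D^2_+\wedge S^1$.

\emph{Tubes.} For each color $i$ take $Y=D^2\times[0,1]$, with the subspace $Y^0=\partial D^2\times[0,1]$. Its ends at heights $0$ and $1$ are the outgoing and incoming \textbf{ports} of color $i$. Its index set moves with the height $t$ and equals $E_i+tf_i$.

\emph{Pieces.} For a box $J\subset L_0$, let $V_J$ be the wedge of the following spaces: the circles in \eqref{eq:omega} for the summand of $J$, two-spheres $x_1,\dots,x_{k-1}$, and one two-sphere for each port used by the points of $J$. Let $x_0$ be the sum of the outgoing port spheres minus the sum of the incoming ones. Put
\[
v_a=\varepsilon_ax_a\quad(a<k),\qquad v_k=\varepsilon_k(x_0-x_1-\dots-x_{k-1}).
\]
For a box disjoint from $L_0$, let $V_J$ be a wedge of $k$ two-spheres $v_1,\dots,v_k$, with trivial $u_a$ and no ports.

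Map the $a$th collar to $V_J$ by $(u_a,v_a)$, and map each port in use onto its sphere with degree one. All boundary circles go to the base point. The piece of $J$ is the piecewise linear mapping cylinder $Y$ of this map, and $Y^0$ is the cylinder of its restriction to the boundary circles. Thus $Y/Y^0\simeq V_J$. The index set is $J$.

Each tube or piece has three labels, all with its index set. Two have directions $\pm e_1$ and patch $Y$. The third has direction $e_5$ and patch $Y^0$.

Glue all parts along the collars and ports. Triangulate so that the patches are subcomplexes, and embed the result $P$ linearly in $\R^7$. For given $d$, only finitely many polyhedra, patches and directions can occur. So constants attached to them do not depend on $q$.

\paragraph{Balanced sets.}
Consider a set $\sigma$ of labels with $P_\sigma=\bigcap_{z\in\sigma}P_z\ne\emptyset$. Call it \textbf{balanced} if $0\in\conv\{\nu_z(b):z\in\sigma\}$ for $b\in P_\sigma$.

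This does not depend on $b$. The directions are constant on $P_\sigma$ unless $\sigma$ consists of disc labels whose sectors share a ray. In that case, consecutive groups have values of $i$ that differ by $1$ or $2$. So the cyclic gaps in \eqref{eq:angle} between labels of consecutive groups lie in $(0,\pi)$, and $\sigma$ is balanced exactly when it meets all three groups.

Fix $c>0$ such that the hull of the directions of every unbalanced set stays at distance at least $3c$ from $0$.

\paragraph{Sharing the index.}
The next lemma lets each label store about half of the index $l$, while every balanced set determines all of it. View $\Z^{2s}$ as $s$ blocks $\Z^2$. Let $\mathcal L$ consist of the vectors $\ell_0,\dots,\ell_4,(0,1)$ in each block.

\begin{lemma}\label{lem:weights}
There are linear maps $\gamma_b$ from $\R^5$ to the symmetric $2s\times2s$ matrices, Lipschitz in $b\in P$, such that for $b\in P_z$,
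\[
N_z(b):=I+\gamma_b(\nu_z(b))=\sum_{\ell\in\mathcal L}m_{z\ell}(b)\,\ell\ell^{\top},\qquad m_{z\ell}(b)\ge0,
\]
and the following hold with absolute constants $C_1,c_1>0$.
\begin{itemize}
\item[(a)] For each $z$ and $b$, at most $s+C_1$ of the $m_{z\ell}(b)$ are nonzero.
\item[(b)] If a probability vector $\mu$ satisfies $\sum\mu_z\nu_z(b)=0$, then for all $y\in\R^{2s}$,
\[
\sum_{z,\ell}\mu_z\,m_{z\ell}(b)\dist(\ell\cdot y,\Z)^2\ge c_1\dist(y,\Z^{2s})^2 .
\]
\item[(c)] On pieces and tubes, the matrices of $e_1$ and $-e_1$ are twice two complementary coordinate projections, and the matrix of $e_5$ is zero.
\end{itemize}
\end{lemma}

\begin{proof}
We first solve the problem locally for one block, with at most one nonzero coefficient for each label. Put $\gamma(e_5)=-I$. It remains to define $\gamma$ on the plane of the other directions, which we identify with $\R^2$. On its orthogonal complement in $\R^4$ we put $\gamma=0$.

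Where $r<1/3$, take $\gamma(\nu)=\left(\begin{smallmatrix}\nu_1&\nu_2\\ \nu_2&-\nu_1\end{smallmatrix}\right)$. The direction at angle $\psi_i$ gets the matrix $2\ell_i\ell_i^\top/|\ell_i|^2$. A mean-zero probability vector on these five directions is a mixture of the five such vectors supported on the triples $\{i,i+2,i+3\}$. So it gives a definite weight to each member of some triple. For $i=0,\dots,4$, the absolute determinants of $(\ell_i,\ell_{i+2})$ and $(\ell_i,\ell_{i+3})$ are
\[
(3,4),\quad(9,7),\quad(11,3),\quad(4,9),\quad(7,11).
\]
Each pair is coprime, so each triple generates $\Z^2$. This gives (b).

Near any other point of a disc, at most one group has two labels. So there are at most four directions. Split them into two pairs that bound disjoint arcs shorter than $\pi$, repeating a direction if there are only three. For a pair $\nu',\nu''$, the affine function
\[
\nu\mapsto 1-\frac{\nu\cdot(\nu'+\nu'')}{1+\nu'\cdot\nu''}
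\]
vanishes on that pair, is positive on the other pair, and equals $1$ at the origin. Let $I+\gamma(\nu)$ be the diagonal matrix of the two functions. Then (b) holds with constant $1$. On the open set $O_0\subset P$ obtained by removing the regions $r\le2/3$, use the fixed pairs $\{e_1,w_+\}$ and $\{-e_1,w_-\}$. This gives (c).

Nonnegativity and (b) survive convex combinations. To keep (a), we make different blocks change solution in different places. Cover the regions $r\le2/3$ by an absolute number $N$ of open sets $O_1,\dots,O_N$ inside the discs, each carrying a local solution. Choose Lipschitz functions $\zeta_i\ge0$ supported in $O_i$ such that the sets $\{\zeta_i>1\}$ still cover these regions. For block $j\in\{1,\dots,s\}$, let $\zeta_{ij}$ be $s\zeta_i-j+1$ truncated to $[0,1]$. Give the solution on $O_i$ the weight $\zeta_{ij}\prod_{i'<i}(1-\zeta_{i'j})$, and give the remaining weight to the solution on $O_0$.

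At each point and for each $i$, at most one $j$ has $0<\zeta_{ij}<1$. So all but $N$ blocks use a single local solution, and (a) holds with $C_1=6N$.
\end{proof}

\paragraph{The teaching set.}
Put
\[
h=q^{-10},\qquad\delta=q^{-6},\qquad\Lambda=q^{60},\qquad\tau=\delta(R^2+\tfrac12),\qquad M_z=(1-\delta)N_z .
\]
For a label $z$, a point $b\in P_z$ and an index $l\in S_z$, define
\[
p(z,b,l)=\big(\Lambda b,\ hM_zl,\ \varrho\,\nu_z,\ 0\big)\in\R^7\times\R^{2s}\times\R^5\times\R,
\]
where $\varrho^2=1+h^2\big(l^\top M_zl-|M_zl|^2-\tau\big)$ and all data are evaluated at $b$. The set $\D$ contains these points for $b$ in a $\Lambda^{-2}$-net of each simplex of $P_z$. It also contains a net of small constant mesh in the convex \textbf{ceiling}
\[
Z_\infty=\Lambda\conv P\times\{0\}\times[-1,1]^5\times\{1+c\}.
\]
The point $p(z,b,l)$ depends on $l$ only through the numbers $\ell\cdot l$ with $m_{z\ell}(b)\ne0$. So Lemma~\ref{lem:weights}(a) gives
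\begin{equation}\label{eq:count}
|\D|=O(\Lambda^6q^{s+C_1}+\Lambda^7)=O(g^{1/2+C/d}).
\end{equation}

Call a pair $(b,l)$ a \textbf{site} if $|l|\le R$ and $l\in\Z^{2s}$. At height $t$ in the tube of color $i$, we require $l\in\Z^{2s}+tf_i$ in place of $l\in\Z^{2s}$. A label $z$ is \textbf{active} at the site if $b\in P_z$ and $N_zl\in N_zS_z$. Let $\widetilde P_\sigma$ be the set of sites at which all of $\sigma$ is active. Let $X$ be the space
\[
\bigcup_{\sigma\text{ balanced}}\widetilde P_\sigma\times\Delta^\sigma
\]
with all points on unbalanced faces collapsed to one point.

\begin{proposition}\label{prop:real}
$U_1(\D)\simeq X$.
\end{proposition}

The proof is in Appendix~\ref{app:real}. As in Example~\ref{eg:product}, the balls of a balanced set meet only near the sites. The ceiling cones off all other intersections.

\begin{proposition}\label{prop:type}
$X\simeq\M$.
\end{proposition}

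\begin{proof}
For $\mu\in\Delta^\sigma$ put $v=\sum\mu_z\nu_z(b)$. The part of $X$ where $|v|\ge c$ is contractible. To see this, remove the balanced sets $\sigma$ one at a time, largest first. A minimal balanced subset of $\sigma$ carries a unique mean-zero probability vector $\mu_0(b)$. Pushing radially away from $\mu_0(b)$ increases $|v|$. It retracts both $\Delta^\sigma\cap\{|v|\ge c\}$ and $\partial\Delta^\sigma\cap\{|v|\ge c\}$ onto the same set, so the removal preserves the homotopy type.

Collapse this part, and then replace $\mu$ by $v$. The second map has convex fibers. So $X$ is homotopy equivalent to the one-point compactification of
\[
\big\{(b,l,v):\ |v|<c,\ \ v\in\conv\{\nu_z(b):z\text{ is active at }(b,l)\}\big\}.
\]

Consider first the pieces and tubes. Their index sets are boxes. So, by Lemma~\ref{lem:weights}(c), the two labels of a piece or tube with directions $\pm e_1$ are both active exactly when $l$ lies in its box. At a port, the box of the tube contains all other boxes present. The sites at which both directions are active therefore form a space $\widetilde Y$ with one piece for each $l\in L$ and one tube for each edge of the tree.

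Let $\widetilde Y^0$ be the union of the subspaces $Y^0$. The part over $\widetilde Y^0$ contracts to the base point by translating $v$ along $e_5$. Over the rest, $v$ ranges over an open interval. So the pieces and tubes contribute the suspension $\Sigma(\widetilde Y/\widetilde Y^0)$. Up to homotopy, this is the wedge over $l\in L$ of the spaces $\Sigma V_J$ with $J\ni l$, in which the two port spheres of each tree edge are identified. It is a wedge of $2$-spheres and $3$-spheres.

Now fix $l\in L$ and the $a$th disc with its wedge. Over a point of the disc, $v$ ranges over an open disc in the plane $\Phi_b(\R^2)$. Over a segment $|w|\le t$ of the wedge, the pairs $(w,v)$ form a rectangle with two half-discs attached. The map $(w,v)\mapsto v+we_2$ identifies this set with an open convex region in the plane of $e_1,e_2$. So the disc and wedge contribute the Thom space $D^2_+\wedge S^2$. It is attached to the suspended collar $S^1_+\wedge S^2\simeq S^2\vee S^3$ through one full turn of the fiber, which comes from $\Phi$.

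This attaches one $4$-cell, along a class $\pm\iota_3+j(\iota_2\circ\eta)$, where $\iota_2,\iota_3$ denote the two spheres. An untwisted copy would kill $\iota_3$. The two copies together form the Thom space of the plane bundle over $S^2$ of Euler number $\pm1$, which is $\CP^2$. Hence $j=\pm1$. We fix the orientations of the collar sphere and of the cell so that the class is $\iota_3+\iota_2\circ\eta$.

Thus $X$ arises from a wedge of $2$-spheres and $3$-spheres by attaching a cell $e^4_{a,l}$ along $\Sigma v_a+(\Sigma u_a)\circ\eta$ for each $a$ and $l$. For $l\notin L_0$, these cells cancel the spheres $\Sigma v_a$. For $l\in L_0$, the cellular boundaries of the cells $\varepsilon_ae^4_{a,l}$ form the incidence matrix of a tree whose edges are the $3$-spheres. So the boundary map is onto, and its kernel is generated by $\sum_{a,l}\varepsilon_ae^4_{a,l}$.

After a change of basis of the $4$-cells, every $3$-sphere cancels against a $4$-cell and one cell remains. By \eqref{eq:omega}, it is attached to $\bigvee S^2$ along the sum of the classes $\omega$ of all the $\M_l$. This is the cell structure of their connected sum.
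\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
We have $\D\subset\R^{2s+13}\subset\R^d$, and the extra coordinates do not change the homotopy type of the union of balls. By Propositions~\ref{prop:real} and~\ref{prop:type}, a slightly larger open union is homotopy equivalent to $\M$. Since $d\ge9$, the equivalence from $\M$ is homotopic to a smooth embedding. An isotopy inside this connected open set makes the image pass through $\D$. So $\D$ is a teaching set, and \eqref{eq:count} bounds its size.
\end{proof}

\begin{remark}
The surface of genus $g$ is a connected sum of $g$ tori. For the sum of $g$ copies of a smooth orientable four-manifold $\M$ that is not a homotopy sphere, and $d\ge15$, there are now two cases. If $\M$ is simply connected, the teaching number is $g^{1/2+O(1/d)}$. Otherwise it is $\Theta(g)$. Indeed, the fundamental group of the sum has rank at least $g$ by Grushko's theorem, so Theorem~\ref{thm:lower} applies. Conversely, a periodic chain of copies has volume $O(g)$ and reach bounded below, so \cite{NSW} applies.
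\end{remark}

\begin{remark}
A demonstration in the sense of \cite{WGS} is a nested sequence of points. At bounded nesting depth, the learner builds a bounded number of cells for each entry. So its length, counting repetitions, is at least proportional to $\beta_2$. For simply connected four-manifolds in a large fixed dimension, an unordered set of chosen points can therefore be far shorter than any such demonstration.
\end{remark}

\section{Conclusions}\label{sec:concl}

How much a teacher gains by choosing points depends on the topology being taught. Each generator of the fundamental group costs a constant amount of data. For smooth simply connected four-manifolds the gain is nearly quadratic, and Poincar\'e duality forbids more. The gain requires precision: by \cite{EKK}, it disappears if the homology must persist over a fixed ratio of radii.

Three questions remain open. Our constant $C$ is large, so the construction beats the linear bound only for large $d$, and we do not know whether the term $C/d$ can be removed. We do not know whether the exponent $p$ in Theorem~\ref{thm:lower} is optimal for $p\ge3$. Finally, we do not know whether sums of $g$ copies of every simply connected manifold of higher dimension can be taught with $o(g)$ points.

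\begin{thebibliography}{99}
\bibitem{AMM} S.~Arya, T.~Malamatos and D.~Mount. Space-time tradeoffs for approximate nearest neighbor searching. \emph{J. ACM} 57, 2009.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{BKRR} U.~Bauer, M.~Kerber, F.~Roll and A.~Rolle. A unified view on the functorial nerve theorem and its variations. \emph{Expo. Math.} 41, 2023.
\bibitem{BM} E.~Borghini and E.~G.~Minian. The covering type of closed surfaces and minimal triangulations. arXiv:1712.02833.
\bibitem{CCL} F.~Chazal, D.~Cohen-Steiner and A.~Lieutier. A sampling theory for compact sets in Euclidean space. \emph{Discrete Comput. Geom.} 41, 2009.
\bibitem{Donaldson} S.~Donaldson. An application of gauge theory to four-dimensional topology. \emph{J. Differential Geom.} 18, 1983.
\bibitem{Dunwoody} M.~Dunwoody. The accessibility of finitely presented groups. \emph{Invent. Math.} 81, 1985.
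\bibitem{EKK} H.~Edelsbrunner, M.~Kahle and S.~Kanazawa. Maximum persistent Betti numbers of \v Cech complexes. arXiv:2409.05241.
\bibitem{EP} H.~Edelsbrunner and J.~Pach. Maximum Betti numbers of \v Cech complexes. arXiv:2310.14801.
\bibitem{Freedman} M.~Freedman. The topology of four-dimensional manifolds. \emph{J. Differential Geom.} 17, 1982.
\bibitem{GMP} D.~Govc, W.~Marzantowicz and P.~Pave\v si\'c. Estimates of covering type and the number of vertices of minimal triangulations. arXiv:1710.03333.
\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{KW} M.~Karoubi and C.~Weibel. On the covering type of a space. \emph{Enseign. Math.} 62, 2016.
\bibitem{MH} J.~Milnor and D.~Husemoller. \emph{Symmetric Bilinear Forms}. Springer, 1973.
\bibitem{NSW} P.~Niyogi, S.~Smale and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
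\bibitem{Sheehy} D.~Sheehy. Linear-size approximations to the Vietoris--Rips filtration. \emph{Discrete Comput. Geom.} 49, 2013.
\bibitem{Smale} S.~Smale. A Vietoris mapping theorem for homotopy. \emph{Proc. Amer. Math. Soc.} 8, 1957.
\bibitem{WGS} P.~Wang, A.~Givchi and P.~Shafto. Learning a manifold from a teacher's demonstrations. arXiv:1910.04615.
\bibitem{Whitehead} J.~H.~C.~Whitehead. A certain exact sequence. \emph{Ann. of Math.} 52, 1950.
\bibitem{Ziegler} G.~M.~Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\appendix

\section{Covering simplices at all scales}\label{app:cover}

The decomposition into balls and empty shells used below is of a kind familiar from proximity search and sparse filtrations \cite{AMM,Sheehy}. Balls in this appendix are closed.

\begin{lemma}\label{lem:cover}
Let $A$ be a set of $N$ points in an open set $U\subset\R^d$, and let $0<\lambda\le1$. Let $\mathcal E$ be a family of subsets of $A$ closed under taking subsets. Suppose that $B(y,\lambda\dist(y,E))\subset U$ whenever $E\in\mathcal E$ and $y\in\conv E$. Then $\bigcup_{E\in\mathcal E}\conv E$ lies in a compact semialgebraic set $W\subset U$ whose total Betti number over any field is $O_{d,\lambda}(N)$.
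\end{lemma}

\begin{proof}
Put $G=100/\lambda$ and $f(y)=\dist(y,A)$. Choose $r_0>0$ so small that the \emph{core balls} $B(a,Gr_0)$, $a\in A$, lie in $U$, and distinct points of $A$ are more than $G^2r_0$ apart.

\emph{Shells.} For nonempty $S\subset A$, put $r_S=\max(\diam S,r_0)$ and $R_S=\dist(S,A\setminus S)$. Call $S$ a cluster if $R_S\ge G^2r_S$. Two clusters are disjoint or nested, so there are fewer than $2N$. For each, choose $o_S\in S$ and form the shell
\[
Gr_S\le|y-o_S|\le R_S/G .
\]
On this shell $S=A\cap B(y,2f(y))$, so the shells are disjoint. Cut each into $O(1)$ closed sectors by fixed polyhedral cones of angular diameter at most $1/G$.

\emph{The rest.} Order $A$ greedily, so that $a_i$ is the point farthest from its predecessors, and let $d_i$ be that distance, with $d_1=\infty$. Let $y$ lie in no shell and no core ball, and put $t=f(y)$. The set $A'=\{a_i:d_i>t/(4G)\}$ is $t/(4G)$-dense in $A$. Pick $o\in A'$ with $|y-o|\le2t$.

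Some other point of $A'$ lies within $5Gt$ of $o$. Otherwise $S=A\cap B(o,t/(4G))$ would have $r_S\le t/G$ and $R_S\ge4Gt$, and $y$ would lie in its shell. The later of these two points, say $a_i$, has $t/(4G)<d_i\le5Gt$ and $|y-a_i|\le7Gt$.

Among all such $y$, choose a maximal set with $|y-y'|>\min(f(y),f(y'))/G$ for distinct members. By packing, each $a_i$ accounts for $O(1)$ members. The \emph{net balls} $B(y,f(y)/G)$ about them cover the rest of $\R^d$.

We now have a cover of $\R^d$ by $O(N)$ sets. Each core ball or net ball meets $O(1)$ other sets, and sectors of different shells are disjoint. So there are $O(N)$ nonempty intersections. Each is semialgebraic of bounded complexity, and hence has bounded Betti numbers. Let $W$ be the union of the sets that meet some $\conv E$. The Mayer--Vietoris inequalities \cite{BPR} bound its total Betti number by $O(N)$. It is compact, because the unbounded shell of $A$ misses $\conv A$.

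\emph{Containment in $U$.} Core balls lie in $U$. A net ball that meets $\conv E$ at $y$ has diameter at most $\lambda f(y)$, so it lies in $U$. Suppose that a sector in the shell of $S$ meets $\conv E$ at $y$.

If some $y_1\in\conv(E\setminus S)$ has $|y_1-o_S|\le R_S/G$, then $U$ contains $B(y_1,\lambda R_S/2)$. This ball contains the whole shell.

Otherwise $y$ lies on a segment from a point of $\conv(E\cap S)$ to a point of $\conv(E\setminus S)$ beyond the shell. The segment starts within $r_S$ of $o_S$. Seen from $o_S$, its points in the shell lie within angle $2/G$ of its direction. So each point $y'$ of the sector is within $5|y'-o_S|/G$ of the point $y''$ of the segment at the same distance from $o_S$. Since $f(y'')\ge|y''-o_S|/2$, we get $y'\in U$.
\end{proof}

\section{The union of balls around the teaching set}\label{app:real}

The following lemma is an elementary relative of the stability results for distance functions in \cite{CCL}.

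\begin{lemma}\label{lem:star}
Let $Z$ be compact and convex, and let $\dist(x_0,Z)\le1-\lambda$ with $0<\lambda<1$. Let $\D'$ be a finite set with $U_1(\D')\subset B(x_0,D)$, at Hausdorff distance $\epsilon'<\lambda^2/(6D^2)$ from $Z$. Then $U_1(\D')$ is star-shaped about $x_0$.
\end{lemma}

\begin{proof}
Otherwise some ray from $x_0$ leaves the union and enters it again, at a point $x$. Then $\dist(x,\D')=1$, and a nearest center $p$ satisfies $(x-p)\cdot(x-x_0)\le0$. For $x'=x+t(x-x_0)$ with $t>0$, this gives $\dist(x',\D')\le1+t^2D^2/2$. Convexity of $\dist(\cdot,Z)$ gives $\dist(x',\D')\ge1-2\epsilon'+t(\lambda-\epsilon')$. The two bounds conflict at $t=\lambda/D^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Let $U_z$ be the union of the balls of label $z$, and let $U_\infty$ be the union of the ceiling balls. Nearest-point projection gives a deformation retraction of $U_\infty$ onto $Z_\infty$, so $U_\infty$ is contractible. Write points as $x=(u,hy,\xi)\in\R^7\times\R^{2s}\times\R^6$.

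\emph{Step 1: rounding to $P$.} Extend the barycentric coordinates of $P$ to $C_0$-Lipschitz functions on $\R^7$. Given $u$ within distance $1$ of $\Lambda P$, evaluate them at $u/\Lambda$, subtract $C_0/\Lambda$, take positive parts, and normalize. This defines a continuous map $u\mapsto\rho(u)\in P$ with $|\Lambda\rho(u)-u|=O(1)$. Moreover, $\rho(u)$ lies in every simplex $Q$ with $\dist(u,\Lambda Q)\le1$. Hence $b=\rho(u)\in P_\sigma$ for $x\in U_\sigma$. The self-map $b\mapsto\rho(\Lambda b)$ of $P_\sigma$ is homotopic to the identity within simplices.

Let $x\in U_z$, and let $p(z,b_z,l_z)$ be a nearest center of label $z$. Replacing $b_z$ by $b$ changes the coordinates after the first seven by $O(1/\Lambda)$. In a tube we move $l_z$ along with the base point. We will use the following statement.
\begin{quote}
$(*)$ If $|x_0-p(z,b,l_z)|^2\le1-h^2\delta/3$, then the segment $[x,x_0]$ lies in $U_z$.
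\end{quote}
To prove it, let $Q\subset P_z$ be the simplex whose net contains $b_z$. Intersect $\Lambda Q$ with a ball of radius $O(1)$ containing $\Lambda b$ and $\Lambda b_z$. Let $Z$ be this convex set, with the other coordinates fixed at those of $p(z,b,l_z)$. The nearby centers over $Q$ with label $z$ and index $l_z$ approximate $Z$ within $O(1/\Lambda)$. Since $1/\Lambda=q^{-60}$ and $(h^2\delta)^2=q^{-52}$, Lemma~\ref{lem:star} applies.

\emph{Step 2: unbalanced $\sigma$.} Let $\xi_\sigma(b)$ be the point of $\conv\{\nu_z(b):z\in\sigma\}$ nearest to $0$. Then $|\xi_\sigma-\nu_z|^2\le1-9c^2$ for $z\in\sigma$. Put
\[
x_0(b)=(\Lambda b,\ 0,\ \xi_\sigma(b),\ 2c).
\]
Its squared distance to each $p(z,b,l)$ is at most $1-4c^2$, and its distance to $Z_\infty$ is $1-c$. By $(*)$, the segment from $x\in U_\sigma$ to $x_0(\rho(u))$ stays in $U_\sigma$. If $x\in U_\infty$, it also stays in $U_\infty$, by Lemma~\ref{lem:star} applied to a bounded part of the ceiling. So $x_0$ is a homotopy equivalence from $P_\sigma$ to both $U_\sigma$ and $U_\sigma\cap U_\infty$. Hence the inclusion $U_\sigma\cap U_\infty\subset U_\sigma$ is a homotopy equivalence.

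\emph{Step 3: balanced $\sigma$.} Let $x\in U_\sigma$. Evaluate all data at $b=\rho(u)$, and write $\|y\|_z^2=y^\top M_zy$. Expanding the squared distance to the nearest center of label $z$ gives
\begin{equation}\label{eq:power}
\begin{split}
0\ge{}&|x-p(z,b_z,l_z)|^2-1\\
={}&|u-\Lambda b_z|^2+|\xi|^2-2\xi\cdot\nu_z
+h^2\big(\|y-l_z\|_z^2+y^\top(I-M_z)y-\tau\big)+O\big(h^2q^2|\xi|+\Lambda^{-1}\big).
\end{split}
\end{equation}
Average over a probability vector $\mu$ on $\sigma$ with $\sum\mu_z\nu_z=0$. Since $\gamma_b$ is linear, $\sum\mu_zM_z=(1-\delta)I$. As $\tau=O(q^{-4})$, we first obtain $|\xi|\le h$. In particular $U_\sigma$ misses $U_\infty$. We then obtain
\begin{equation}\label{eq:avg}
\sum_z\mu_z\|y-l_z\|_z^2+\delta|y|^2\le\tau+O(q^{-8}).
\end{equation}

By Lemma~\ref{lem:weights}(b), $y$ is within $O(q^{-2})$ of a point $l$ of $\Z^{2s}$, or of the shifted lattice if $b$ is inside a tube. By \eqref{eq:avg}, $|l|^2\le R^2+\frac12+O(q^{-1})$. So $|l|\le R$ when $l$ is integral. We claim that every $z\in\sigma$ is active at $(b,l)$ and that
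\begin{equation}\label{eq:close}
\|l-l_z\|_z^2=O(q^{-8}).
\end{equation}

If $z$ has direction $e_5$, this is trivial, because $M_z=0$.

Suppose that $z$ is another label of a piece or tube. Balance then forces both directions $\pm e_1$ to occur in $\sigma$, so we can choose $\mu_z=\frac12$. Then \eqref{eq:avg} and Lemma~\ref{lem:weights}(c) give $M_zl=M_zl_z$. Inside a tube this puts $l$ in $E_i+tf_i$, so $|l|\le R$ there too.

Every remaining label has index set $L$, which contains $l$. Compare its nearest center with $p(z,b_z,l)$ using \eqref{eq:power}. This gives $\|y-l_z\|_z^2\le\|y-l\|_z^2+O(q^{-8})$. For an integer $j$ and $|t|\le\frac14$ we have $(j+t)^2-t^2\ge j^2/2$. Taking $j=\ell\cdot(l-l_z)$ and $t=\ell\cdot(y-l)$, and summing with the weights $m_{z\ell}$, proves \eqref{eq:close}.

We have obtained a continuous map $U_\sigma\to\widetilde P_\sigma$, $x\mapsto(b,l)$. In the other direction, put
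\[
x_0(b,l)=(\Lambda b,\ hl,\ \xi_0,\ 0),\qquad\text{where }\ 2\xi_0\cdot\nu=-h^2(1-\delta)\,l^\top\gamma_b(\nu)\,l\ \text{ for all }\nu\in\R^5 .
\]
Then $|\xi_0|=O(h^2q^2)$, and $-2\xi_0\cdot\nu_z+h^2l^\top(I-M_z)l=h^2\delta|l|^2$. So \eqref{eq:power} and \eqref{eq:close} give
\[
|x_0(b,l)-p(z,b,l_z)|^2-1=h^2\big(\delta|l|^2-\tau+O(q^{-8})\big)\le-h^2\delta/3 .
\]
The same estimate holds at any site where $z$ is active, for an index $l_z\in S_z$ with $M_zl_z=M_zl$. Hence $x_0$ maps $\widetilde P_\sigma$ into $U_\sigma$.

By $(*)$, the segment from $x$ to $x_0(b,l)$ stays in $U_\sigma$, so one composite of our two maps is homotopic to the identity. For the other composite, lift the homotopy of Step~1 to the finite covering $\widetilde P_\sigma\to P_\sigma$. So $x_0:\widetilde P_\sigma\to U_\sigma$ is a homotopy equivalence. Its formula does not depend on $\sigma$, so it is compatible with inclusions.

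\emph{Step 4: assembly.} Let $U'=\bigcup_zU_z$, the union without the ceiling. Since $U_\infty$ is contractible, $U_1(\D)\simeq U'/(U'\cap U_\infty)$. Replace $U'$ by $\bigcup_\sigma U_\sigma\times\Delta^\sigma$, and do the same for $U'\cap U_\infty$. By Steps~2 and~3, the second space includes by a homotopy equivalence into the part of the first with $\sigma$ unbalanced. Collapse that part. By Step~3 and the gluing lemma, applied to one balanced $\sigma$ at a time, $x_0$ induces a homotopy equivalence from $X$ to the quotient.
\end{proof}

\end{document}
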